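# Learning Partially Ordered Temporal Preferences from Forced Choices: An Algorithm and a Nearly Matching Cryptographic Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preference deterministic finite automaton (PDFA) represents a partial order over temporal goals. The existing algorithm for learning a PDFA relies on the user to report when two trajectories are indifferent or incomparable. We consider a user who must always choose, and whose choice is arbitrary unless one trajectory is strictly better. What can be learned then depends on the *margin* of a strict preference, the distance between its two ranks in the incomparability graph.

For pairs of trajectories of length at most $m$, drawn from any distribution, we give a polynomial-time query algorithm that outputs a ranked list of DFA goals. Given a bound on the number of states, it correctly orders the pairs of margin at least $8m+5$, up to an arbitrarily small error probability. If pseudorandom functions exist in $\mathrm{NC}^1$, no polynomial-time algorithm achieves this for margin $m^{1-\gamma}$, for any $\gamma>0$, even when the user is transitive. With unlimited computation, polynomially many comparisons suffice for every margin. Under the same assumption, the strict preferences of a fixed partial order are all efficiently learnable if and only if it is a weak order.

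## 1 Introduction

A robot that acts for a person has to know which outcomes that person prefers. In sequential tasks the outcomes are temporal sequences, and the preference is often a partial order, since some goals cannot be weighed against others. Rahmani, Kulkarni and Fu [20] represent such preferences by PDFAs and show how to plan with them. Rahmani and Fu [19] ask how hard it is to learn a PDFA from pairwise comparisons, and under which conditions learning succeeds. They prove that fitting a PDFA with a given number of states is NP-complete, and give a state-merging algorithm that is exact on characteristic samples.

Their data record whether each pair is strictly ordered, indifferent or incomparable, and their algorithm builds its ranks from the reported indifferences. Such reports are powerful. A learner that may choose its queries can find the rank of a word by comparing it with one word of each known rank, and can then run Angluin's algorithm [2]. Much preference data, however, is collected by *forced choice*: the user sees two trajectories and picks one.

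As a motivation, take the bee robot of [19]. Its supervisor has four goals, with $p_1$ best, $p_4$ worst, and $p_2,p_3$ incomparable. If forced to choose between trajectories satisfying $p_2$ and $p_3$, the supervisor may decide on any irrelevant detail. The robot cannot tell this answer from a real preference. The same happens with a supervisor who dislikes damage to the flowers but does not notice a difference of one flower. We ask two questions. (1) Which strict preferences can the robot still learn to predict? (2) Which can it learn in polynomial time?

The answer to the first question is all of them. The answer to the second depends on how many consecutive forced choices are needed to lead the user from the better outcome to the worse one. We call this number the margin. Under a standard cryptographic assumption, the margin that an efficient learner needs is nearly linear in the length of the trajectories.

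**Related work.** Hsiung, Biswas and Chaudhuri [9] learn Moore machines from preference and equivalence queries. Their preference is a total preorder, ties are reported, and their analysis uses counterexamples that carry the true output. Shah et al. [22] introduce membership-respecting preferences, which are unconstrained inside a language and inside its complement. This is close to the two-rank case of our model. Their SAT-based learner also asks membership queries and has no polynomial time bound.

Several models allow imperfect answers to membership queries. In [12, 14] the teacher declares when it has no answer. In [4] it may lie, and the running time grows with the number of lies. In [6] it is unreliable near the boundary of the target concept. Weiss, Goldberg and Yahav [24] cluster numerical observations up to a given tolerance. In our setting the unreliable answers are unmarked, they may be the large majority, and no numerical scale is available.

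DFAs are cryptographically hard to learn from random examples [10], but easy to learn with queries [2]. The hardness results of Angluin and Kharitonov [3] for learning with queries concern richer classes, such as NFAs and intersections of DFAs. Our hard target is a single small deterministic automaton. Rohatgi et al. [23] find a computational barrier that grows with the horizon in a different problem, misspecified autoregressive learning.

The contributions of this paper are as follows. Throughout, $m$ bounds the length of the trajectories, and learning is in the distribution-free PAC sense with queries.

- Assuming pseudorandom functions in $\mathrm{NC}^1$, we prove that preferences of margin $m^{1-\gamma}$ cannot be learned in polynomial time. For a fixed partial order, no preference of finite margin can. The obstacle is purely computational (Section 3).
- We give a state-merging algorithm that needs only unlabeled trajectories, forced choices and a bound on the number of states. It outputs temporal goals as DFAs, together with a ranking of these goals (Section 4).
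- We prove that it runs in polynomial time and learns the preferences of margin at least $8m+5$, for every partial order (Section 5).

Section 6 derives a dichotomy for fixed partial orders and nearly tight bounds for users with a perceptual threshold. Section 7 concludes.

## 2 Preliminaries

**Notations.** We write $\Sigma$ for a finite alphabet, $\epsilon$ for the empty word, and $\Sigma^{\le m}$ for the words of length at most $m$, where $m\ge1$. For sets of words, $ZV=\{zv\mid z\in Z,\ v\in V\}$.

**Definition 1** ([19])**.** A *PDFA* is a tuple $\mathcal A=\langle Q,\Sigma,\delta,q_0,O,\succeq,\lambda\rangle$. Here $Q$ is a finite state set, $\delta:Q\times\Sigma\to Q$ is a transition function, $q_0$ is the initial state, $\succeq$ is a partial order on a set $O$ of *ranks*, and $\lambda:Q\to O$ is surjective.

The rank of a word $w$ is $\lambda(\delta(q_0,w))$. We write $w\succ w'$ if the rank of $w$ is strictly above that of $w'$, and $w\sim w'$ if the ranks are equal.

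**Definition 2.** A *user* answers a query consisting of two distinct words by picking one, which is said to *beat* the other. The user *respects* $\mathcal A$ if it picks $w$ whenever $w\succ w'$. Its other answers are unconstrained and may change from one query to the next. A user is *transitive* if all its answers follow one fixed linear order on $\Sigma^*$.

**Definition 3.** The *margin* $\Delta(a,b)$ of two ranks is the least $d\ge0$ for which there are ranks
$$a=c_0,c_1,\dots,c_d=b\qquad\text{with } c_i\not\succ c_{i+1}\text{ for all } i<d .$$
It is $\infty$ if there is no such sequence. The margin of two words is the margin of their ranks.

The *incomparability graph* has vertex set $O$ and joins every two incomparable ranks.

**Lemma 1.**

1. $\Delta(a,c)\le\Delta(a,b)+\Delta(b,c)$.
2. $a\succ b$ if and only if $\Delta(a,b)\ge2$. In particular, if $y$ beats $x$ for a user respecting $\mathcal A$, then $\Delta(x,y)\le1$.
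3. Let $a\succ b$. Then $\Delta(a,b)$ is the distance from $a$ to $b$ in the incomparability graph. If $c_0,\dots,c_d$ is a shortest sequence in Definition 3, then $c_i\succ c_j$ if and only if $j\ge i+2$.

*Proof.* Items 1 and 2 are immediate. For item 3, if $j\ge i+2$ and $c_i\not\succ c_j$, the sequence can be shortened. Hence $c_i\succ c_j$ for all $j\ge i+2$.

Consecutive ranks are distinct by minimality. Suppose $c_{i+1}\succ c_i$. Since $d\ge2$, either $i+2\le d$ or $i\ge1$. The first case gives $c_{i+1}\succ c_i\succ c_{i+2}$, and the second gives $c_{i-1}\succ c_{i+1}\succ c_i$. Both contradict Definition 3. So a shortest sequence is a path in the incomparability graph. Conversely, every such path is allowed in Definition 3. ∎

**Example 1.** For the bee robot, the only edge of the incomparability graph joins $p_2$ and $p_3$. Every strict preference therefore has infinite margin.

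The *staircase* $S_d$ has ranks $c_0,\dots,c_d$, with $c_i\succ c_j$ exactly when $j\ge i+2$. It describes the supervisor who does not notice one more damaged flower. Here $\Delta(c_i,c_j)=j-i$ for $i\le j$.

Every user respects the PDFA with a single rank, so forced choices cannot identify $\mathcal A$. The attainable goal is to pick the better word whenever there is one.

**Definition 4.** A *predictor* receives a pair of words and, without consulting the user, returns one of them or nothing. It makes a *$\rho$-error* on a pair if the two words can be named $x,y$ so that $x\succ y$, $\Delta(x,y)\ge\rho$, and it does not return $x$.

> **Problem: Learning from Forced Choices with resolution $\rho$**
>
> *Input:* An alphabet $\Sigma$, integers $n,m$, and $\eta,\zeta\in(0,1)$. The learner may query a user who respects an unknown PDFA with at most $n$ states. It may also draw independent unlabeled pairs from an unknown distribution $D$ on $\Sigma^{\le m}\times\Sigma^{\le m}$.
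>
> *Output:* With probability at least $1-\zeta$, a predictor whose probability of a $\rho$-error under $D$ is at most $\eta$.

A learner has *resolution* $\rho=\rho(m)$ if it solves this problem for all PDFAs, users and distributions. Resolution $2$ covers all strict preferences. A learner is *efficient* if it and its predictor run in time polynomial in $n,m,|\Sigma|,1/\eta,1/\zeta$.

For a fixed partial order with ranks $a\succ b$, a learner *learns $(a,b)$* if it meets the same guarantee for the PDFAs with that order, counting only the errors on pairs with ranks $a$ and $b$.

We use the following form of Occam's razor [7].

**Lemma 2.** Fix $\mathcal A$, $\rho$ and a finite set $\mathcal H$ of predictors. Draw $N\ge(8/\eta)\ln(|\mathcal H|/\zeta)$ pairs from $D$. With probability at least $1-\zeta$, every $h\in\mathcal H$ that makes a $\rho$-error on at most $\eta N/2$ of them has $\rho$-error probability at most $\eta$.

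*Proof.* By the Chernoff bound, a predictor with error probability above $\eta$ makes so few errors with probability at most $e^{-\eta N/8}$. Take a union bound over $\mathcal H$. ∎

## 3 Hardness of learning from forced choices

We first show that the answers contain enough information.

**Proposition 1.** With unlimited computation, resolution $2$ is achievable from polynomially many sampled pairs, with one query per pair.

*Proof.* Let $\mathcal R$ be the set of strict relations on $\Sigma^*$ defined by PDFAs with at most $n$ states. Then $|\mathcal R|\le n^{n|\Sigma|}2^{n^2}$. Draw $N$ pairs and query those whose words differ. A relation *decides* a pair if it orders the pair in either direction. It is *admissible* if it agrees with the user on every sampled pair that it decides.

Start with an empty list. While some admissible relation decides more than $\eta N/2$ sampled pairs that the list leaves undecided, append it. The final list has at most $2/\eta$ members. Predict with the first member that decides the given pair.

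The true relation is admissible, so at most $\eta N/2$ strictly ordered sampled pairs remain undecided. On the other strictly ordered sampled pairs the predictor agrees with the user, and is therefore correct. Apply Lemma 2 with $|\mathcal H|\le(|\mathcal R|+1)^{2/\eta}$. ∎

Our lower bound rests on the following assumption. It follows, for example, from the decisional Diffie–Hellman assumption [15].

**Assumption 1.** There is a keyed family $F_K:\{0,1\}^\kappa\to\{0,1\}$ of functions computed by Boolean formulas of depth $O(\log\kappa)$, such that no probabilistic polynomial-time oracle algorithm distinguishes $F_K$, for a random key $K$, from a uniformly random function with non-negligible advantage.

The family is *subexponentially secure* if, for some $c>0$, this holds for algorithms running in time $2^{\kappa^c}$.

**Proposition 2** (Barrington [5])**.** A formula of fan-in two and depth $h$ is computed by a width-5 branching program with at most $4^h$ instructions, each reading one input bit.

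Thus there is a polynomial $\ell=\ell(\kappa)\ge2$ such that, after padding, every $F_K$ has a program with exactly $\ell$ instructions. Following Pitt and Warmuth [17], we repeat the input so that an automaton can run the program. Let $P_K:\{0,1\}^{\kappa\ell}\to\{0,1\}$ run it with the $i$-th instruction reading from the $i$-th group of $\kappa$ bits. Then
$$P_K(x^\ell)=F_K(x),$$
where $x^\ell$ is $x$ repeated $\ell$ times. The function $P_K$ can be evaluated from left to right with a position counter and a five-valued register.

The values of $P_K$ on other inputs may reveal the key, and a small automaton cannot check that its input has the form $x^\ell$. We therefore add up many copies of $P_K$, each guarded by its own secret random test. Malformed inputs pass so few of the tests that the user's arbitrary answers can hide their effect.

**The automaton.** Fix a partial order on $O$ and ranks $a\succ b$ with $\Delta(a,b)=d<\infty$. Let $c_0,\dots,c_d$ be a shortest sequence from $a$ to $b$. Put
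$$k=d\kappa,\qquad m=k\kappa\ell=d\kappa^2\ell,\qquad r=\lceil\log_2 6d\rceil,$$
and assume $|O|\le m$.

The set $C=\{x^\ell\mid x\in\{0,1\}^\kappa\}$ is a linear subspace of $\mathbb F_2^{\kappa\ell}$. Choose matrices $H_1,\dots,H_k$ with $r$ rows each, all rows independent and uniform in $C^\perp$.

Write a word $z\in\{0,1\}^m$ as $y_1\cdots y_k$, with blocks $y_i$ of length $\kappa\ell$. Define
$$\nu(z)=\#\{i\mid H_iy_i=0,\ P_K(y_i)=1\},\qquad \nu_0(z)=\#\{i\mid y_i\in C,\ P_K(y_i)=1\}.$$
Then $\nu_0(z)\le\nu(z)\le d\kappa$. Give $z$ the rank $c_{\lfloor\nu(z)/\kappa\rfloor}$.

So that every rank occurs, list $O$ in some order and give the words of length $i<|O|$ its $(i+1)$-th element. Give all remaining words the rank $c_0$.

A PDFA $\mathcal A_{K,H}$ computes these ranks. It stores the position, the count so far, the register of $P_K$ and the partial sum of $H_iy_i$, and it has a sink for longer words. The number of states is at most
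$$n=5\cdot2^r(m+1)(k+1)+1=O(m^3).$$

**The distribution.** Let $D$ produce $(x^{\ell k},x'^{\,\ell k})$ for independent uniform $x,x'\in\{0,1\}^\kappa$. The word $x^{\ell k}$ has rank $a$ if $F_K(x)=0$, and rank $b$ otherwise.

**The user.** The user picks the word of smaller cost $\varphi$, and breaks ties by length and then lexicographically. It is therefore transitive. For $|z|=m$, let
$$\varphi(z)=\max\{\lfloor\nu_0(z)/\kappa\rfloor,\ \lfloor\nu(z)/\kappa\rfloor-1\}.$$

A word of any other length with rank $c_j$ has cost $j$. A word with rank $o\notin\{c_0,\dots,c_d\}$ has cost $i(o)+f(o)$. Here $i(o)$ is the largest $i$ with $c_i\succ o$, or $-2$ if there is none. The map $f:O\to(0,1)$ is read off a linear extension, so that $o\succ o'$ implies $f(o)<f(o')$. The costs of words of length other than $m$ do not depend on $K$ or $H$.

**Lemma 3.** For all $K$ and $H$, this user respects $\mathcal A_{K,H}$.

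*Proof.* Every word of rank $c_j$ has cost $j-1$ or $j$. Let $z\succ z'$, and let $o,o'$ denote ranks outside the sequence. There are four cases for the ranks of $z$ and $z'$.

- If they are $c_i\succ c_j$, then $j\ge i+2$ by Lemma 1. So $\varphi(z)\le i<j-1\le\varphi(z')$.
- If they are $c_j\succ o$, then $i(o)\ge j$. So $\varphi(z)\le j<\varphi(z')$.
- If they are $o\succ c_j$, then $c_i\succ o$ implies $c_i\succ c_j$, and hence $i(o)\le j-2$. So $\varphi(z)<j-1\le\varphi(z')$.
- If they are $o\succ o'$, then $i(o)\le i(o')$ and $f(o)<f(o')$. So $\varphi(z)<\varphi(z')$. ∎

**Lemma 4.** For fixed $K$ and $z\in\{0,1\}^m$, we have $\varphi(z)=\lfloor\nu_0(z)/\kappa\rfloor$ with probability at least $1-2^{-\kappa}$ over $H$.

*Proof.* If $y_i\notin C$, the inner product with $y_i$ is a nonzero linear form on $C^\perp$. Hence $H_iy_i=0$ with probability $2^{-r}$, independently for different $i$. The probability that at least $\kappa$ blocks outside $C$ pass their tests is at most
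$$\binom{d\kappa}{\kappa}2^{-r\kappa}\le\Big(\frac{ed}{6d}\Big)^{\kappa}\le2^{-\kappa}.$$
Otherwise $\nu(z)<\nu_0(z)+\kappa$, so $\lfloor\nu(z)/\kappa\rfloor-1\le\lfloor\nu_0(z)/\kappa\rfloor$. ∎

**Lemma 5.** Suppose that, on each of these instances, a learner and one evaluation of its predictor take at most $t$ steps in total. Suppose also that the predictor errs with probability at most $1/5$, over the run and a fresh pair from $D$. Here an error means that the pair has ranks $a,b$ and the word of rank $a$ is not returned. Then $F_K$ can be distinguished from a random function in time polynomial in $t$ and $m$, with advantage at least $1/20-7tm2^{-\kappa}$.

*Proof.* Given an oracle $F$, simulate the learner. Sampling from $D$ does not require the oracle. To answer queries, assign a word $z$ of length $m$ the cost $\lfloor\nu_0(z)/\kappa\rfloor$, computing $\nu_0(z)$ as the number of its blocks of the form $x^\ell$ with $F(x)=1$. The other costs are known. This takes at most $2tm$ oracle calls.

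Next, draw fresh $x,x'$ and evaluate the predictor on the corresponding pair. If the budget of $t$ steps is exceeded, treat the predictor as returning nothing. Finally, query $F(x)$ and $F(x')$. Accept if they differ and the predictor did not return the word whose value is $0$.

Suppose $F$ is uniformly random. Except with probability $(4tm+1)2^{-\kappa}$, the points $x,x'$ are distinct and were not queried earlier. Their values are then uniform and independent of the prediction. So the acceptance probability is at least $1/4-(4tm+1)2^{-\kappa}$.

Suppose $F=F_K$. Fix $K$ and all random choices of the simulation. This fixes the at most $2t$ words that the learner queries, independently of $H$. By Lemma 4, all their simulated costs equal their true costs, except with probability $2t2^{-\kappa}$ over $H$. In that event, induction over the queries shows that the simulated run equals the real run on $\mathcal A_{K,H}$. So the acceptance probability is at most $1/5+2t2^{-\kappa}$.

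Subtracting the two bounds proves the lemma. ∎

**Theorem 1.** Under Assumption 1, the following hold even for a binary alphabet and transitive users.

1. For every fixed finite partial order and all ranks $a\succ b$ with $\Delta(a,b)<\infty$, no efficient learner learns $(a,b)$.
2. For every $\gamma\in(0,1)$, no efficient learner has resolution $m^{1-\gamma}$, even on staircase orders.
3. If the family is subexponentially secure, there is a constant $c'$ such that no efficient learner has resolution $m/(\log_2 m)^{c'}$.

*Proof.* For item 1, use the given order, with $\kappa$ large enough that $|O|\le m$.

For item 2, use $S_d$ with $a=c_0$, $b=c_d$ and $d=(\kappa^2\ell)^{\lceil1/\gamma\rceil}$. Then $m\le d^{1+\gamma}$, so $\Delta(a,b)=d\ge m^{1-\gamma}$.

For item 3, use $S_d$ with $d=2^{\lceil\kappa^{c/2}\rceil}$. Then $\log_2m\ge\kappa^{c/2}$. Hence $\kappa^2\ell\le(\log_2m)^{c'}$ for a constant $c'$ and all large $\kappa$, which gives $d\ge m/(\log_2m)^{c'}$.

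In each case, run the supposed learner with $\eta=\zeta=1/10$. By Lemma 3 its guarantee applies, so it errs with probability at most $1/5$. Its time $t$ is polynomial in $m$. Lemma 5 gives a distinguisher with advantage $1/20-o(1)$. The distinguisher runs in time polynomial in $\kappa$ for items 1 and 2, and in time $2^{O(\kappa^{c/2})}$ for item 3. This contradicts the assumed security. ∎

The simulation computes the costs themselves. The theorem therefore remains true if the learner is told $\varphi(z)$ for every word $z$ that it queries.

## 4 Algorithm Description

In this section we give a learner with resolution $8m+5$. Like RPNI [16] and the algorithm of [19], it merges prefixes into states.

Forced choices do not tell the learner whether a merge is exact, because prefixes that reach the same state may receive different answers on every suffix. Instead, the learner looks for the tightest grouping of prefixes into $n$ blocks that a greedy rule can find. The true states are used only in the analysis, to show that some sufficiently tight grouping exists. The grouping found may be a different one, but it changes the relevant ranks by a margin of at most four.

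**Definition 5.** To *score* a finite set $W$ of words, query each pair of distinct words in $W$ once. The score $s(w)$ is the number of words in $W$ that beat $w$.

The first procedure receives a nonempty finite set $Z$ of prefixes, a finite set $V$ of suffixes, and a set $M\subseteq Z\times V$. The words $zv$ with $(z,v)\in M$ are called *marked*.

**Definition 6.** Given scores on $ZV$ and integers $\alpha,\beta$, two prefixes $z,z'$ are *$(\alpha,\beta)$-compatible* if the following implications hold for all $v\in V$, and also hold with $z$ and $z'$ exchanged:
$$(z,v)\in M\ \Rightarrow\ s(z'v)\le\alpha,\qquad\qquad s(zv)\le\alpha\ \Rightarrow\ s(z'v)\le\beta .$$

**Algorithm 1: Cluster$(Z,V,M)$**

1. If $M=\emptyset$, return the partition $\{Z\}$.
2. Score $W=ZV$. Let $\alpha_0$ be the largest score of a marked word.
3. For all integers $\alpha,\beta$ with $\alpha_0\le\alpha\le\beta<|W|$, build a partition by scanning $Z$. Each prefix joins the block of the first existing center with which it is $(\alpha,\beta)$-compatible. If there is none, it becomes the center of a new block.
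4. Among the partitions with at most $n$ blocks, return one with the least $\beta$.

Searching over thresholds with greedily chosen centers is the bottleneck technique of Hochbaum and Shmoys [8]. The learner has no metric here, and the two thresholds take the place of the triangle inequality.

We write Cluster$^{-}$ for the same procedure run with every answer of the user reversed.

The second procedure tries to separate two finite sets $X^+,X^-\subseteq\Sigma^{\le m}$. It builds a DFA one layer at a time. The states of layer $j$ form a set $R_j$ of words of length $j$. We write $[u]$ for the state reached on the word $u$.

**Algorithm 2: Separate$(X^+,X^-)$**

1. Set $R_0=\{\epsilon\}$, with $\epsilon$ the initial state.
2. For $j=1,\dots,m$:
   - Set $Z=R_{j-1}\Sigma$.
   - Write each $x\in X^+\cup X^-$ of length at least $j$ as $u\sigma v$, with $|u|=j-1$ and $\sigma\in\Sigma$. Associate with it the pair $([u]\sigma,v)$. Let $M^+$ and $M^-$ be the sets of pairs obtained from $X^+$ and $X^-$. Let $V$ be the set of their suffixes.
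   - Compute Cluster$(Z,V,M^+)$ and Cluster$^-(Z,V,M^-)$, and take their common refinement.
   - Let $R_j$ contain one representative of each block. For $z\in R_{j-1}$, let the transition from $z$ on $\sigma$ lead to the representative of the block of $z\sigma$.
3. Send all transitions from $R_m$ to a rejecting sink. Return the DFA with accepting states $\{[x]\mid x\in X^+\}$.

The main algorithm sorts a sample and learns one goal for each of $g$ quantiles. It does not know the margins, so it widens the gap between $X^+$ and $X^-$ until separation succeeds.

**Algorithm 3: LearnGoals**

1. Set $g=\lceil4n/\eta\rceil$ and $S=mn^2+2$. Let $N$ be the least multiple of $g$ with
$$N\ge\frac8\eta\Big(gS(|\Sigma|+1)\lceil\log_2 S\rceil+\lceil\log_2(1/\zeta)\rceil\Big),$$
and set $L=2N/g$.
2. Draw $N$ pairs and score the set of words that occur. List the $2N$ sampled words, with repetitions, as $x_1,\dots,x_{2N}$ in nondecreasing order of score.
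3. For $t=1,\dots,g$, run Separate$(\{x_1,\dots,x_{tL}\},\{x_l,\dots,x_{2N}\})$ for $l=tL+1,tL+2,\dots$. Stop when the DFA rejects the whole second set, and call this DFA $G_t$. This happens at the latest for $l=2N+1$, when the second set is empty.
4. Return the list $G_1,\dots,G_g$, from most to least preferred.

As in [20], a word is judged by the best goal that it satisfies. Let $\mathrm{best}(w)$ be the least $t$ such that $G_t$ accepts $w$, or $g+1$ if there is none. The predictor returns the word with the smaller value of $\mathrm{best}$. It returns nothing if the values are equal.

## 5 Correctness and resolution

Throughout this section, the user respects a PDFA with at most $n$ states. The proof has four steps.

- Lemma 6 shows that scores order words correctly up to a margin of two.
- Lemma 7 bounds the effect of one layer of merges.
- Lemma 8 shows that Separate fails only if its two inputs are close in margin.
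- Lemma 9 bounds the number of errors on the sample.

The first lemma is Landau's argument about kings in tournaments [11], which is also used for sorting with imprecise comparisons [1].

**Lemma 6.** If $x,y$ belong to a scored set and $s(y)\le s(x)$, then $\Delta(x,y)\le2$.

*Proof.* If $x=y$ or $y$ beats $x$, then $\Delta(x,y)\le1$. Otherwise $x$ beats $y$, so $x$ is counted in $s(y)$ but not in $s(x)$. Since $s(y)\le s(x)$, some word $z$ is counted in $s(x)$ but not in $s(y)$. We have $z\ne y$, because $y$ does not beat $x$. Thus $z$ beats $x$ and $y$ beats $z$. By Lemma 1, $\Delta(x,y)\le\Delta(x,z)+\Delta(z,y)\le2$. ∎

**Lemma 7.** Cluster$(Z,V,M)$ returns a partition with at most $n$ blocks. If $(z,v)\in M$ and $z'$ lies in the block of $z$, then some marked word $y_0$ satisfies
$$\Delta(y_0,z'v)\le4.$$
The same holds for Cluster$^-$, with the conclusion $\Delta(z'v,y_0)\le4$.

*Proof.* We may assume $M\ne\emptyset$. We first exhibit thresholds that give at most $n$ blocks.

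Among the words of $W$ that have the same rank as some marked word, let $y_1$ have the largest score. Put $\alpha^*=s(y_1)$, and let $y_0\sim y_1$ be marked.

Among the words of $W$ that have the same rank as some word of score at most $\alpha^*$, let $y_3$ have the largest score. Put $\beta^*=s(y_3)$, and let $y_2\sim y_3$ have score at most $\alpha^*$.

Then $\alpha_0\le\alpha^*\le\beta^*<|W|$, so the procedure tries $(\alpha^*,\beta^*)$.

If two prefixes reach the same state of the PDFA, appending any suffix to them gives words of the same rank. By the choice of $\alpha^*$ and $\beta^*$, such prefixes are $(\alpha^*,\beta^*)$-compatible. The centers are pairwise incompatible, so they reach distinct states, and there are at most $n$ of them. Step 4 therefore succeeds, and it selects thresholds $(\alpha,\beta)$ with $\beta\le\beta^*$.

Let $c$ be the center of the block containing $z$ and $z'$. Both are $(\alpha,\beta)$-compatible with $c$. This includes the case where one of them equals $c$, since $\alpha_0\le\alpha\le\beta$ makes compatibility reflexive. Definition 6 gives first $s(cv)\le\alpha$, and then $s(z'v)\le\beta\le s(y_3)$. We also have $s(y_2)\le s(y_1)$. Using $y_0\sim y_1$, $y_2\sim y_3$ and Lemma 6,
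$$\Delta(y_0,z'v)\le\Delta(y_1,y_2)+\Delta(y_3,z'v)\le4 .$$

The reversed user respects the same automaton with its order reversed. Reversing the order exchanges the two arguments of $\Delta$, which gives the statement for Cluster$^-$. ∎

To follow a word through the merges, we replace longer and longer prefixes by their representatives, as in the counterexample analysis of Rivest and Schapire [21].

**Lemma 8.** Separate$(X^+,X^-)$ returns a DFA with at most $mn^2+2$ states that accepts all of $X^+$. If it accepts some word of $X^-$, then $\Delta(p,q)\le8m$ for some $p\in X^+$ and $q\in X^-$.

*Proof.* By Lemma 7, each of the layers $R_1,\dots,R_m$ has at most $n^2$ states. The DFA accepts $X^+$ by construction.

For a word $x$ and $0\le j\le m$, write $x=uv$ with $|u|=\min(j,|x|)$, and put $x^{(j)}=[u]v$. Thus $x^{(0)}=x$ and $x^{(m)}=[x]$. We claim that
$$\text{for each }x\in X^+\text{ there is }p\in X^+\text{ with }\Delta(p,x^{(j)})\le4j.\tag{1}$$

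For $j=0$, take $p=x$. Let $j\ge1$. If $|x|<j$, then $x^{(j)}=x^{(j-1)}$ and the claim carries over.

Otherwise, let $(z,v)\in M^+$ be the pair associated with $x$ in layer $j$. Then $x^{(j-1)}=zv$ and $x^{(j)}=z'v$, where $z'$ lies in the block of $z$. The words marked by $M^+$ all have the form $\tilde x^{(j-1)}$ with $\tilde x\in X^+$. By Lemma 7, one of them satisfies $\Delta(\tilde x^{(j-1)},x^{(j)})\le4$. The induction hypothesis for $\tilde x$ and the triangle inequality give (1).

The same argument with Cluster$^-$ shows that
$$\text{for each }y\in X^-\text{ there is }q\in X^-\text{ with }\Delta(y^{(j)},q)\le4j.\tag{2}$$

If some $y\in X^-$ is accepted, then $[y]=[x]$ for some $x\in X^+$. So $x^{(m)}$ and $y^{(m)}$ are the same word. Combining (1) and (2) for $j=m$ gives $\Delta(p,q)\le8m$. ∎

**Lemma 9.** The predictor of LearnGoals makes an $(8m+5)$-error on at most $\eta N/2$ of the sampled pairs.

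*Proof.* By Lemma 6,
$$\Delta(x_j,x_i)\le2\qquad\text{whenever } i\le j.\tag{3}$$

We first show that
$$\text{if }G_t\text{ accepts }x_l\text{ and }j\ge tL,\text{ then }\Delta(x_j,x_l)\le8m+4.\tag{4}$$
If $l\le tL$, this follows from (3). Suppose $l>tL$. The DFA $G_t$ rejects all sampled words from its stopping index onward, so that index exceeds $l$. Hence the attempt with second set $\{x_l,\dots,x_{2N}\}$ was made and failed. Lemma 8 gives indices $i'\le tL$ and $l'\ge l$ with $\Delta(x_{i'},x_{l'})\le8m$. By (3),
$$\Delta(x_j,x_l)\le\Delta(x_j,x_{i'})+\Delta(x_{i'},x_{l'})+\Delta(x_{l'},x_l)\le8m+4 .$$

Now divide the positions $1,\dots,2N$ into $g$ consecutive segments of length $L$. Call position $i$ *exceptional* if no later segment contains a word with the rank of $x_i$. For each rank, the exceptional positions lie in a single segment. There are at most $n$ ranks, so at most $nL\le\eta N/2$ positions are exceptional.

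Consider a sampled pair at positions $i,l$, with $\Delta(x_i,x_l)\ge8m+5$ and $i$ not exceptional. Let $i$ lie in segment $t$. Then $G_t$ accepts $x_i$, so $\mathrm{best}(x_i)\le t$.

Choose $j>tL$ with $x_j\sim x_i$. Then $\Delta(x_j,x_l)\ge8m+5$. By (4), none of $G_1,\dots,G_t$ accepts $x_l$. Thus $\mathrm{best}(x_l)>t$, and the predictor returns $x_i$.

Every error therefore occurs on a pair containing an exceptional position. ∎

**Theorem 2.** LearnGoals is an efficient learner with resolution $8m+5$. It uses
$$O\Big(\frac{mn^3|\Sigma|\log(2mn)}{\eta^2}+\frac{\log(1/\zeta)}{\eta}\Big)$$
unlabeled pairs, and outputs $\lceil4n/\eta\rceil$ ranked goals, each a DFA with at most $mn^2+2$ states.

*Proof.* DFAs with at most $S$ states recognize at most $2^SS^{S|\Sigma|}\le S^{S(|\Sigma|+1)}$ languages. So the output belongs to a fixed set of at most $S^{gS(|\Sigma|+1)}$ predictors. Whether a predictor errs on a pair depends on the PDFA, and not on the user's answers. Lemmas 2 and 9 and the choice of $N$ give the error guarantee.

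There are at most $2Ng$ calls to Separate, and each makes $2m$ clustering calls. In each of these, $|Z|\le n^2|\Sigma|$ and $|W|\le2Nn^2|\Sigma|$. A call asks at most $|W|^2$ queries and tries at most $|W|^2$ pairs of thresholds, each in polynomial time. All queried words have length at most $m$. ∎

Resolution can be traded for time by merging less often.

**Corollary 1.** For every integer $1\le\theta\le m$, resolution $8\lceil m/\theta\rceil+5$ is achievable in time polynomial in $n,m,|\Sigma|^\theta,1/\eta,1/\zeta$. In particular, over a fixed alphabet, an efficient learner has resolution $O(m/\log m)$.

*Proof.* Let $\Gamma$ be the set of nonempty words of length at most $\theta$, regarded as an alphabet. The PDFA induces one over $\Gamma$ with the same states and ranks. Cut each word into pieces of length $\theta$, the last possibly shorter. This gives at most $\lceil m/\theta\rceil$ letters of $\Gamma$.

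Answer a query over $\Gamma$ by spelling out both words and asking the user. If the spellings coincide, the ranks are equal and any answer will do. Apply Theorem 2. For the last statement take $\theta=\lceil\log_2m\rceil$, with $m\ge2$. ∎

Under subexponential security, Theorem 1 and Corollary 1 determine the best efficient resolution over a binary alphabet up to a polylogarithmic factor.

## 6 Case Studies

### 6.1 A fixed order on the goals

A partial order is a *weak order* if "equal or incomparable" is a transitive relation. Equivalently, the ranks are arranged in levels, with each level an antichain lying entirely above the next.

**Corollary 2.** Under Assumption 1, fix a finite partial order.

1. A pair of ranks $a\succ b$ is efficiently learnable from forced choices if and only if $a$ and $b$ lie in different components of the incomparability graph.
2. All its strict preferences are efficiently learnable if and only if it is a weak order.

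*Proof.* By Lemma 1, the ranks lie in different components exactly when $\Delta(a,b)=\infty$. In that case Theorem 2 applies for every $m$. Otherwise Theorem 1 applies. For item 2, no component contains a strictly ordered pair exactly when every component is a clique. This is the definition of a weak order. ∎

The order of the bee robot is a weak order. Its strict preferences are therefore efficiently learnable from forced choices, whatever automaton defines its four goals.

Now make $p_3$ incomparable with the other three goals, keeping $p_1\succ p_2\succ p_4$. Every strict preference then has margin two. Under Assumption 1, in the worst case over automata with this order, no efficient learner can even learn that $p_1$ is better than $p_4$. This holds although the user answers every query between those two goals correctly, and although the distribution never produces a trajectory satisfying $p_3$.

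### 6.2 Utilities with a perceptual threshold

Let $u:\Sigma^*\to\mathbb R$ be computed by a deterministic automaton with at most $n$ states and a real value on each state. Fix $\tau>0$. Suppose the user picks $w$ whenever $u(w)>u(w')+\tau$, and answers arbitrarily when the utilities differ by at most $\tau$. This is Luce's semiorder model of just-noticeable differences [13, 18].

We say that a learner *resolves* a gap if it meets the guarantee of Section 2 on the pairs whose utilities differ by that amount or more.

**Corollary 3.** In this model:

1. With unlimited computation, polynomially many queries suffice to resolve all gaps greater than $\tau$.
2. An efficient learner, which need not know $\tau$, resolves the gap $(8m+5)\tau$.
3. Under Assumption 1, for every $\gamma\in(0,1)$, no efficient learner resolves the gap $m^{1-\gamma}\tau$. This holds even if it may also request, for any word, a numerical rating within $\tau$ of the word's utility.

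*Proof.* Take the values of $u$ as ranks, with $a\succ b$ exactly when $a>b+\tau$. The user respects this PDFA, so Proposition 1 gives item 1.

Each step of a sequence in Definition 3 lowers the value by at most $\tau$. Hence $\Delta(a,b)\ge(a-b)/\tau$, and Theorem 2 gives item 2.

For item 3, assign the value $-j\tau$ to the rank $c_j$ in the staircase instances of Theorem 1. The induced order is $S_d$, and the hard pairs have gap $d\tau\ge m^{1-\gamma}\tau$. The rating $-\tau\varphi(z)$ is within $\tau$ of $u(z)$, and Theorem 1 allows the learner to see $\varphi$. ∎

## 7 Conclusions and Future Work

We studied how to learn a partially ordered preference over temporal goals from a user who never reports indifference or incomparability. Such a user supplies enough information to predict all strict preferences. A polynomial-time learner can predict those whose margin is at least linear in the horizon, using a ranked list of DFA goals. If pseudorandom functions exist in $\mathrm{NC}^1$, the exponent of the horizon cannot be lowered, and weak orders are the only fixed orders whose strict preferences are all efficiently learnable.

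Several questions remain open.

- The number of queries in Theorem 2 is a polynomial of high degree, far too large for a human supervisor. We have not tried to minimize it.
- The algorithm queries words outside the sample, and a given robot may be unable to execute them.
- The lower bound uses an artificial distribution and adversarial choices on the pairs that are not strictly ordered. It does not exclude better guarantees for particular environments or users.
- Finite margins are always below $n$, while our hard instances need roughly $d^3$ states for margin $d$. The best resolution as a function of the number of states alone is unknown.

## References

[1] M. Ajtai, V. Feldman, A. Hassidim, J. Nelson. Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms* 12(2), 2016.

[2] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation* 75(2), 1987.

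[3] D. Angluin, M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences* 50(2), 1995.

[4] D. Angluin, M. Kriķis, R. Sloan, G. Turán. Malicious omissions and errors in answers to membership queries. *Machine Learning* 28, 1997.

[5] D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences* 38(1), 1989.

[6] A. Blum, P. Chalasani, S. Goldman, D. Slonim. Learning with unreliable boundary queries. *Journal of Computer and System Sciences* 56(2), 1998.

[7] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Information Processing Letters* 24(6), 1987.

[8] D. Hochbaum, D. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *Journal of the ACM* 33(3), 1986.

[9] E. Hsiung, J. Biswas, S. Chaudhuri. Automata learning from preference and equivalence queries. arXiv:2308.09301.

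[10] M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM* 41(1), 1994.

[11] H. Landau. On dominance relations and the structure of animal societies III. *Bulletin of Mathematical Biophysics* 15, 1953.

[12] M. Leucker, D. Neider. Learning minimal deterministic automata from inexperienced teachers. *ISoLA*, 2012.

[13] R. D. Luce. Semiorders and a theory of utility discrimination. *Econometrica* 24(2), 1956.

[14] M. Moeller, T. Wiener, A. Solko-Breslin, C. Koch, N. Foster, A. Silva. Automata learning with an incomplete teacher. *ECOOP*, 2023.

[15] M. Naor, O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM* 51(2), 2004.

[16] J. Oncina, P. García. Identifying regular languages in polynomial time. In *Advances in Structural and Syntactic Pattern Recognition*, 1992.

[17] L. Pitt, M. Warmuth. Prediction-preserving reducibility. *Journal of Computer and System Sciences* 41(3), 1990.

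[18] M. Pirlot, P. Vincke. *Semiorders: Properties, Representations, Applications*. Kluwer, 1997.

[19] H. Rahmani, J. Fu. Automata learning of preferences over temporal logic formulas from pairwise comparisons. arXiv:2505.18030.

[20] H. Rahmani, A. Kulkarni, J. Fu. Preference-based planning in stochastic environments: from partially-ordered temporal goals to most preferred policies. arXiv:2403.18212.

[21] R. Rivest, R. Schapire. Inference of finite automata using homing sequences. *Information and Computation* 103(2), 1993.

[22] A. Shah, M. Vazquez-Chanlatte, S. Junges, S. Seshia. Learning formal specifications from membership and preference queries. arXiv:2307.10434.

[23] D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier: autoregressive and imitation learning under misspecification. *COLT*, 2025.

[24] G. Weiss, Y. Goldberg, E. Yahav. Learning deterministic weighted automata with queries and counterexamples. *NeurIPS*, 2019.
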